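# Coordinating Deletion Requests Through the Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users who coordinate their deletion requests can damage a model more than users who act alone. We ask whether the published model can take the place of this coordination. For the sample mean of normalized data, and for smooth strongly convex empirical risk minimization, we show that it can. Individuals who look at the model once cause a constant fraction of the damage of the best collective. The constant does not depend on the dimension, the sample size, the deletion budget, or the shape of the distribution. The proof rests on a constraint that exact unlearning places on collectives: whatever property of the retrained model they optimize, the sum of the records they delete is at most a constant factor larger than what uncoordinated users could achieve. We also show that the gap becomes unbounded if individuals ignore the model or if the data contain large outliers.

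**Index Terms.** Data Deletion, Machine Unlearning, Influential Subsets.

## I. Introduction

A right to erasure lets a person withdraw her data from a trained model, and machine unlearning is meant to carry out the withdrawal [2], [3]. What remains of the model depends on who withdraws. Cianfarani and Cohen [1] classify requesters along two axes. A requester is *adaptive* if it reacts to earlier model updates, and *collective* if it acts on knowledge of the whole training set. They value each ability by a *gap*, the ratio between the expected damage achievable with it and without it. For a learner that memorizes labels, they prove an individual adaptivity gap of at least 1.06 and collectivity gaps of at least 1.5. They give no upper bounds on these gaps.

Individuals who cannot talk to each other still see the same model, and that model was computed from everyone's data. Consider the following two situations.

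**Example 1 (Coordination by a Guild).** A company publishes the average embedding of its users' documents. A guild collects all the documents, tries every set of $k$ of them, and requests deletion of the set whose removal makes the average least accurate.

**Example 2 (Coordination by the Model).** The same average is published, but there is no guild. Each user sees the direction in which the average errs and checks how strongly her own document pulls against that error. The $k$ users who pull hardest request deletion.

The guild seems much stronger. It can notice that a few documents happen to resemble each other, so that their removals reinforce one another. Such accidental clusters do occur, and they can move the model much farther than any group described in advance (Claim 1). We will see that they are nevertheless of limited use to the guild.

### A. Contributions

Our question is: *can the published model do the work of the guild?*

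*1) Constraining Optimal Collectives.* A retrained model depends only on the retained data. We use this to bound the sum of the records that an optimal collective deletes, for every objective and every distribution with finite variance (Theorem 1). Individuals who never see the model match the bound up to a constant. The same bound is false for the largest sum over all subsets, so uniform convergence cannot prove it.

*2) Bounding the Gaps.* For the sample mean, all adaptivity and collectivity gaps are $O(\kappa)$, where $\kappa$ compares the largest squared deviations to the average one (Theorem 2). When all records are equally far from the mean, the bound tends to 5. The gaps are also bounded for smooth strongly convex losses, including ridge and regularized logistic regression (Theorem 3).

*3) Identifying What the Bounds Require.* Individuals who ignore the model can lose a factor of order $\sqrt n/k$ on $n$ records (Claim 2). The worst-case gap for the sample mean really does grow polynomially in $\kappa$ (Theorem 4).

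## II. Related Work

Adaptive deletion was formalized by Gupta et al. [4], and we use the requesters and gaps of [1]. Smooth strongly convex losses are a standard setting for unlearning [5], [6]. Rates in that literature are worst-case over distributions, whereas we compare requesters on each distribution separately.

### A. Influential Subsets

An optimal collective solves the most influential subset problem. Broderick et al. [7] approximate this problem by ranking records once by their influence. Their ranking is one of the requesters we use. On particular datasets such rankings can fail badly [8], [9], which has motivated iterative methods [10].

The closest positive results are as follows. Fisher et al. [11] study the population limit of the linearized problem. Rubinstein and Hopkins certify near-optimal subsets for linear functionals of least squares on light-tailed data [12], and determine the error of influence approximations for Gaussian logistic regression up to logarithmic factors [13]. Azar et al. [14] bound the effect of every subset of $k$ records on least squares and on the mean, assuming sub-Gaussian data. We know of no earlier distribution-free, constant-factor comparison between one-shot rankings and the optimal subset for the error of a model.

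### B. Leave-One-Out Arguments

Our proof uses the fact that an optimum is unchanged when an unused option is removed. This is the basis of the sampling lemma [15] and of stable sample compression [16]. Those arguments count the points that violate a solution. We apply the idea to the norm of the sum of the discarded points. The quantity $R$ below is a rescaled population version of resilience [17], and the thresholding in Lemma 3 follows the usual treatment of conditional value at risk [18].

### C. Collective Action

Data strikes [19] and algorithmic collective action [20] concern what an organized group can do to a model. Our results limit how much the organization itself contributes when the only available action is deletion.

## III. Modeling Requesters

### A. Notation and Problem Setup

A dataset $D=\{z_1,\dots,z_n\}$ consists of independent records from a distribution $\mathcal D$. Each record includes an independent identifier, uniform on $[0,1]$, which the learner ignores. The deletion budget is $1\le k\le n/2$, and $r=n-k$. The letter $U$ always denotes a set of $k$ indices. We write $[a]_+=\max(a,0)$ and assume all functions are measurable.

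Our learners are deterministic and ignore the order of their input, so exact unlearning coincides with retraining. Let $\theta^0$ be the model trained on $D$, and let $\theta_{-U}$ be the model trained without the records in $U$. For a performance metric $g$, the utility of deleting $U$ is
$$\mathrm{util}(U)=g(\theta_{-U})-g(\theta^0).$$

### B. Requesters and Gaps

**Definition 1 (Individual and Blind Requesters).** A *nonadaptive individual requester* gives each record $z$ a score that depends only on $z$ and $\theta^0$. It deletes the $k$ highest-scoring records, breaking ties by identifier. It is *blind* if the score does not depend on $\theta^0$.

As in [1], the scoring rule may be designed for the distribution and the metric. Let $\mathsf{Ind}$ be the supremum of the expected utility over nonadaptive individual requesters, and let
$$\mathsf{Coll}=\mathbb E\max_U\mathrm{util}(U).$$
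No requester of any type exceeds $\mathsf{Coll}$, and a nonadaptive collective attains it. We regard each type of requester as including the weaker types. The ratio $\mathsf{Coll}/\mathsf{Ind}$ is then the nonadaptive collectivity gap. It is also an upper bound on the adaptive collectivity gap and on the individual adaptivity gap.

## IV. Characterizing Optimal Collectives

Fix a map $\psi$ from records to a separable Hilbert space, with $\mathbb E\psi(z)=0$ and $\sigma^2=\mathbb E\|\psi(z)\|^2<\infty$. Write
$$\psi_i=\psi(z_i),\qquad T=\sum_{i=1}^n\psi_i,\qquad s_U=\sum_{i\in U}\psi_i.$$
For the learners we study, $s_U$ governs how far the model moves when $U$ is deleted.

### A. What Blind Requesters Can Do

Blind individuals can make $s_U$ large in two ways. They can delete long vectors, or they can delete vectors that point in a common direction. The corresponding quantities are
$$\Delta=\mathbb E\max_U\sum_{i\in U}\|\psi_i\|^2,\qquad R=\sup_{A:\ \Pr[z\in A]\le k/n} n\,\big\|\mathbb E[\psi(z)\mathbf 1_A(z)]\big\|.$$
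Set $\gamma=\frac rn\big(1-\frac1{\sqrt{2k}}\big)$. Then $\gamma>1/7$ always, and $\gamma\ge1/4$ when $k\ge2$.

**Lemma 1.** *Some blind requester has $\mathbb E\|s_U\|^2\ge\Delta$. The supremum of $\|\mathbb E s_U\|$ over blind requesters is at least $\gamma R$.*

*Proof.* For the first statement, rank by $\|\psi\|$. Given the record of rank $k+1$, the unordered top $k$ records form an i.i.d. sample. The cross terms in $\|s_U\|^2$ therefore have nonnegative expectation.

For the second, fix $A$ with probability $p\le k/n$ and $R_A:=n\|\mathbb E[\psi\mathbf 1_A]\|>0$. Let $v$ be the unit vector along $\mathbb E[\psi\mathbf 1_A]$, and rank by $\langle v,\psi\rangle$. We compare this ranking with an auxiliary selection.

Mark every record in $A$, and mark each other record independently with probability $q=(k/n-p)/(1-p)\le k/n$. Each record is then marked with probability $k/n$. Since $\mathbb E\psi=0$, a marked record has mean score $R'/k$ and an unmarked record has mean score $-R'/r$, where $R'=(1-q)R_A\ge(r/n)R_A$.

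Select $k$ records using only the marks, taking as many marked ones as possible. The number $M$ of marks has mean $k$ and variance $kr/n$. So the expected number of unmarked selections is $\frac12\mathbb E|M-k|\le\frac12\sqrt{kr/n}$. The expected total score is at least
$$R'\Big(1-\tfrac12\sqrt{kr/n}\,\big(\tfrac1k+\tfrac1r\big)\Big)=R'\Big(1-\tfrac12\sqrt{n/(kr)}\Big)\ge\gamma R_A.$$
The top $k$ records score at least as much. ∎

### B. What Optimal Collectives Do

Let $h$ be any real function of a set of $r$ records, such as the performance of the model trained on that set. For a dataset $B$ with at least $r$ records, let $V(B)$ consist of the records outside the $r$-subset of $B$ that maximizes $h$. We break ties by the sum of the retained identifiers. An optimal collective deletes $V=V(D)$.

**Theorem 1.** *For every $h$, every $\mathcal D$ and every $\psi$ as above,*
$$\mathbb E\|s_V\|^2\le2\Delta+4R^2.$$

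By Lemma 1, blind individuals match this bound up to a universal constant. The idea of the proof is that, once a record is known to be deleted, the other deletions are determined without looking at it. They therefore cannot have been chosen to resemble it.

**Lemma 2.** *If $z\in V(B)$, then $V(B\setminus\{z\})=V(B)\setminus\{z\}$.*

*Proof.* The best $r$-subset of $B$ does not contain $z$, so it is also the best $r$-subset of $B\setminus\{z\}$. ∎

**Lemma 3.** *For every vector $y$, we have $n\,\mathbb E\big[\langle y,\psi(z)\rangle-R\|y\|/k\big]_+\le R\|y\|$.*

*Proof.* Let $A=\{z:\langle y,\psi(z)\rangle>R\|y\|/k\}$. If $\Pr[A]>k/n$, use the identifier to choose $A'\subseteq A$ of probability exactly $k/n$. Then $n\,\mathbb E[\langle y,\psi\rangle\mathbf 1_{A'}]>R\|y\|$, contradicting the definition of $R$. Hence $\Pr[A]\le k/n$, and the left side is at most $n\,\mathbb E[\langle y,\psi\rangle\mathbf 1_A]\le R\|y\|$. ∎

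*Proof of Theorem 1.* We keep $r$ fixed and vary the number of deletions. For $1\le j\le k$, let $B_j=\{z_1,\dots,z_{r+j}\}$ and $V_j=V(B_j)$, and extend the notation $s_U$ to these sets. Put
$$Q_j=\mathbb E\|s_{V_j}\|^2,\qquad Q=\max(\Delta,Q_1,\dots,Q_k)<\infty.$$

Fix $j\ge2$. For $i\le r+j$, let $y_i=s_{V(B_j\setminus\{z_i\})}$. This vector is independent of $z_i$, and $\mathbb E\|y_i\|^2=Q_{j-1}$. By Lemma 2, $y_i=s_{V_j}-\psi_i$ whenever $i\in V_j$. Therefore
$$
\begin{aligned}
\|s_{V_j}\|^2&=\sum_{i\in V_j}\|\psi_i\|^2+\sum_{i\in V_j}\langle y_i,\psi_i\rangle\\
&\le\sum_{i\in V_j}\|\psi_i\|^2+\frac Rk\sum_{i\in V_j}\|y_i\|+\sum_{i=1}^{r+j}\Big[\langle y_i,\psi_i\rangle-\frac{R\|y_i\|}k\Big]_+ .
\end{aligned}
$$
The first sum has expectation at most $\Delta$. For the third sum, condition on $y_i$ in each term and apply Lemma 3. Its expectation is at most $R\,\mathbb E\|y_1\|\le R\sqrt Q$. For the second, observe that
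$$\frac1j\sum_{i\in V_j}\|y_i\|^2=\Big(1-\frac2j\Big)\|s_{V_j}\|^2+\frac1j\sum_{i\in V_j}\|\psi_i\|^2,$$
which has expectation at most $Q$. By Cauchy–Schwarz and $j\le k$, the second term has expectation at most $R\sqrt Q$.

Thus $Q_j\le\Delta+2R\sqrt Q$ for $j\ge2$. Since $Q_1\le\Delta$, we conclude that
$$Q\le\Delta+2R\sqrt Q\le\Delta+2R^2+Q/2.$$
Rearranging proves the theorem. ∎

It matters that the collective optimizes a function of the retained data.

**Claim 1.** *There are instances with $\mathbb E\max_U\|s_U\|^2=\Omega\big(\frac{\log n}{\log\log n}\big)\cdot(\Delta+R^2)$.*

*Proof.* Let each record be a uniformly random standard basis vector of $\mathbb R^n$, and let $\psi$ subtract the mean. Take $k=\lfloor\ln n/(2\ln\ln n)\rfloor$. Then $\Delta\le k$. Every direction has variance at most $1/n$, so Cauchy–Schwarz gives $R^2\le k$. When $n$ balls are thrown into $n$ bins, the maximum load is $(1+o(1))\ln n/\ln\ln n$ with probability tending to one [21]. So with that probability $k$ records coincide, and they have $\|s_U\|^2=k^2(1-1/n)$. ∎

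## V. Theoretical Results

We now turn Theorem 1 into bounds on the gaps. Table I collects them.

| Learner and data | $\mathsf{Coll}/\mathsf{Ind}$ | Theorem |
|---|---|---|
| Sample mean, any distribution | at most $384\kappa$ | 2 |
| Sample mean, records equidistant from the mean | at most $5+o(1)$ | 2 |
| Smooth strongly convex loss | $O(1)$ | 3 |
| Sample mean, some distributions with $\kappa\to\infty$ | at least $\kappa^{1/1000}$ | 4 |

**Table I.** The upper bounds apply to every adaptivity and collectivity gap. The $o(1)$ term vanishes as $k\to\infty$ and $k/n\to0$.

### A. Upper Bound (Sample Mean)

Suppose the learner outputs the average of a Hilbert-space feature $\phi(z)$, and $g(\theta)=\|\theta-\mu\|^2$ with $\mu=\mathbb E\phi(z)$. This covers histograms, kernel mean embeddings and class centroids. Take $\psi=\phi-\mu$, assume $\sigma>0$, and define
$$\kappa=\Delta/(k\sigma^2).$$
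We always have $1\le\kappa\le n/k$. If $\|\psi\|$ is constant, then $\kappa=1$. If the features have unit norm, then $\kappa\le(1+\|\mu\|)/(1-\|\mu\|)$.

The damage splits into a linear part and a quadratic part. The model tells individuals how to maximize the linear part. Theorem 1 says that the collective's quadratic part is within reach of blind individuals.

**Theorem 2.** *For the sample mean under any distribution, $\mathsf{Coll}=\mathsf{Ind}$ when $k=1$, and for $2\le k\le n/2$,*
$$\frac{\mathsf{Coll}}{\mathsf{Ind}}\le1+\frac{12\kappa-8}{(1-1/r)\gamma^2}\le384\kappa.$$

*Proof.* When $k=1$, the utility of deleting a record is a function of that record and $\theta^0$, so it can serve as the score.

Let $k\ge2$. Write $I=r^2\,\mathsf{Ind}$ and $c=(1-1/r)\gamma^2\in[1/32,1]$. For every $U$,
$$r^2\,\mathrm{util}(U)=\|T-s_U\|^2-\frac{r^2}{n^2}\|T\|^2=\Big(1-\frac{r^2}{n^2}\Big)\|T\|^2-2\langle T,s_U\rangle+\|s_U\|^2.\tag{1}$$
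We use three individual requesters.

*The influence requester* scores $z$ by $\langle\mu-\theta^0,\psi(z)\rangle=-\langle T,\psi(z)\rangle/n$. Its set $U$ maximizes $-\langle T,s_U\rangle$. By (1), $r^2\mathrm{util}(U)\ge r^2\mathrm{util}(V)-\|s_V\|^2$, where $V$ is the optimal set. Theorem 1 gives
$$r^2\,\mathsf{Coll}\le I+2\Delta+4R^2.\tag{2}$$

*The random requester* scores by identifier. Its expected utility is $\sigma^2/r-\sigma^2/n$, so
$$I\ge k\sigma^2r/n\ge k\sigma^2/2.\tag{3}$$

*The directional requester* is the second blind requester of Lemma 1. Given the record of rank $k$, the retained records form an i.i.d. sample, with some conditional mean $m$ of $\psi$. Since $r\,\mathbb Em=\mathbb E[T-s_U]=-\mathbb Es_U$, Jensen's inequality gives
$$\mathbb E\|T-s_U\|^2=\mathbb E\sum_{i\notin U}\|\psi_i\|^2+r(r-1)\mathbb E\|m\|^2\ge n\sigma^2-\Delta+\Big(1-\frac1r\Big)\|\mathbb Es_U\|^2.$$
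Subtract $r^2\sigma^2/n$, and note that $n-r^2/n=k(1+r/n)\ge3k/2$. Lemma 1 then gives
$$I\ge cR^2+\tfrac32k\sigma^2-\Delta.\tag{4}$$

Combining (4) with (3),
$$c\,(2\Delta+4R^2)\le4I+6(\kappa-1)k\sigma^2\le(12\kappa-8)I.$$
Substituting into (2) completes the proof. ∎

### B. Upper Bound (Convex Losses)

Now suppose the learner minimizes the average of a loss $\ell(\theta,z)$ over $\theta\in\mathbb R^d$. The metric is the population loss $g(\theta)=\mathbb E\ell(\theta,z)$, with minimizer $\theta^*$ and Hessian $H=\nabla^2g(\theta^*)$.

**Definition 2 (Regular Problems).** The problem is *$(\lambda,L,\sigma_0)$-regular*, for positive $\lambda,L,\sigma_0$, if the following hold.

1. For all $z$, the Hessian $\nabla^2\ell(\cdot,z)$ has eigenvalues in $[\lambda,L]$ and is $L$-Lipschitz in operator norm.
2. For all $z$, $\|\nabla\ell(\theta^*,z)\|\le L$ and $\|\nabla^2\ell(\theta^*,z)-H\|_F\le L$.
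3. $\mathbb E\|\nabla\ell(\theta^*,z)\|^2\ge\sigma_0^2$.

Ridge regression and $\ell_2$-regularized logistic regression satisfy the first two conditions whenever the features and labels have norm at most one. In that case $L$ depends only on the regularization strength, and not on $d$. The third condition requires some noise in the gradients.

**Theorem 3.** *There are constants $C$ and $n_0$, depending only on $\lambda,L,\sigma_0$, such that every $(\lambda,L,\sigma_0)$-regular problem has $\mathsf{Coll}\le C\cdot\mathsf{Ind}$ for all $n\ge n_0$ and $1\le k\le n/2$.*

The proof, in Appendix A, applies Theorem 1 to the gradients at $\theta^*$ and uses the same three requesters.

### C. Lower Bound (Blind Requesters)

The look at the model cannot be omitted. The reason is that a blind requester's deletions are almost uncorrelated with the model's error.

**Lemma 4.** *Suppose $\|\psi\|\le L$. For every blind requester and every bounded linear map $M$, we have $|\mathbb E\langle T,Ms_U\rangle|\le4kL^2\|M\|$.*

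*Proof.* Let $s'$ be the value of $s_U$ after $z_i$ is replaced by an independent copy. Then $\mathbb E\langle\psi_i,Ms'\rangle=0$. We have $s'=s_U$ unless position $i$ is selected in one of the two runs, which has probability at most $2k/n$. The two selections differ by at most one exchange, so $\|s_U-s'\|\le2L$. Hence $|\mathbb E\langle\psi_i,Ms_U\rangle|\le4kL^2\|M\|/n$. Sum over $i$. ∎

**Claim 2.** *For the sample mean of uniform $\pm1$ data and $k\le n/4$, the ratio of $\mathsf{Ind}$ to the best expected utility of a blind requester is $\Omega(\sqrt n/k)$.*

*Proof.* By (1) and Lemma 4, a blind requester has $r^2\,\mathbb E\,\mathrm{util}(U)\le2k+8k+k^2\le11k^2$.

The influence requester maximizes $\langle\nabla g(\theta^0),\theta_{-U}-\theta^0\rangle$, whose average over $U$ is zero. By convexity, its utility is never negative. When $|T|\le n/2$, at least $k$ records have the minority sign, so (1) is at least $2k|T|$. Hence $r^2\,\mathsf{Ind}=\Omega(k\sqrt n)$. ∎

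### D. Lower Bound (Outliers)

The dependence on $\kappa$ cannot be omitted either. Suppose rare records carry a label in $\{-1,0,1\}$ and a large coordinate of their own. Deleting such a record removes that coordinate from the error, which acts as a fee. Whether it pays to delete all records with label $+1$ depends on a linear combination of the three label counts. The model reveals only $29/30$ of the variance of this combination. When the fee is high enough that deletion rarely pays, the missing part matters a great deal.

**Theorem 4.** *For every sufficiently large integer $\nu$, there is a distribution on which the sample mean with $n=\nu^{20}$ and $k=\nu^{10}$ has*
$$\mathsf{Coll}/\mathsf{Ind}\ge\nu^{1/100}\ge\kappa^{1/1000}.$$

The proof is in Appendix B.

## VI. Limitations and Future Work

Our individuals know the data distribution, and the best direction for the directional requester may be hard to compute. The guarantees are in expectation. The gap bounds also require that the metric be minimized at the learner's large-sample limit, although Theorem 1 does not. The constant in Theorem 3 deteriorates as the regularization vanishes. We say nothing about approximate unlearning or about the gaps for the memorizing learner of [1].

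We do not claim that our constants are sharp, and the correct exponent of $\kappa$ is open. Theorem 4 concerns nonadaptive individuals, and we have not determined how much adaptivity helps them on that instance.

## VII. Ethical Considerations

In these settings, preventing users from communicating reduces worst-case deletion damage by at most a constant factor. This weakens one possible argument for restricting their ability to organize. It also suggests that evaluations of unlearning should include requests that depend on the published model, even when no coordination is expected.

## Appendix

### A. Proof of Theorem 3

Throughout, $\lesssim$ and $O(\cdot)$ hide constants depending only on $\lambda,L,\sigma_0$. Take $\psi=\nabla\ell(\theta^*,\cdot)$, which is centered. Set $\rho=k/n$ and $\varepsilon=k/n^2$, and define
$$\eta=\Big\|\frac Tn\Big\|+\Big\|\frac1n\sum_i\nabla^2\ell(\theta^*,z_i)-H\Big\|_F,\qquad \mathcal E=\eta^4+\rho\eta^2.$$
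Both terms of $\eta$ are Euclidean norms of averages of independent, bounded, centered vectors. Hence $\eta\lesssim1$, $\mathbb E\eta^4\lesssim n^{-2}$, and $\mathbb E\mathcal E\lesssim\varepsilon$.

*Expansions.* These are the usual influence-function expansions, with error terms that are uniform in $U$. Strong convexity gives $\|\theta^0-\theta^*\|\le\|T\|/(\lambda n)\lesssim\eta$. Between $\theta^*$ and $\theta^0$, the population and empirical Hessians are both within $O(\eta)$ of $H$. Therefore
$$\nabla g(\theta^0)=H(\theta^0-\theta^*)+O(\eta^2)=-T/n+O(\eta^2).\tag{5}$$

For any $U$, let $\delta_U=\theta_{-U}-\theta^0$ and
$$b_U=\frac1r\sum_{i\in U}\nabla\ell(\theta^0,z_i)=\frac{s_U}r+O(\rho\eta).\tag{6}$$
The retained empirical loss has gradient $-b_U$ at $\theta^0$ and gradient zero at $\theta_{-U}$. So $\bar H\delta_U=b_U$, where $\bar H$ is its average Hessian on the segment between these points. Thus $\|\delta_U\|$ and $\|b_U\|$ agree up to constants, $\|\delta_U\|\lesssim\rho$, and
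$$\|\delta_U\|^2\lesssim\|s_U\|^2/n^2+\mathcal E,\qquad \|s_U\|^2/n^2\lesssim\|\delta_U\|^2+\mathcal E.\tag{7}$$

The segment lies within $O(\eta+\rho)$ of $\theta^*$, and deleting $U$ changes the empirical Hessian by $O(\rho)$. Hence $\|\bar H-H\|\lesssim\eta+\rho$. Define
$$\Lambda(U)=\langle\nabla g(\theta^0),H^{-1}b_U\rangle.$$
Since $\delta_U-H^{-1}b_U=H^{-1}(H-\bar H)\delta_U$, we have
$$|\langle\nabla g(\theta^0),\delta_U\rangle-\Lambda(U)|\le O\big(\eta(\eta+\rho)\|\delta_U\|\big)\le\tfrac\lambda4\|\delta_U\|^2+O(\mathcal E).$$
Strong convexity and smoothness of $g$ now give, for all $U$ at once,
$$\Lambda(U)+\tfrac\lambda4\|\delta_U\|^2-O(\mathcal E)\le\mathrm{util}(U)\le\Lambda(U)+L\|\delta_U\|^2+O(\mathcal E).\tag{8}$$

*The influence requester.* The score $\langle\nabla g(\theta^0),H^{-1}\nabla\ell(\theta^0,z)\rangle$ selects a maximizer of $\Lambda$. Apply the left side of (8) to this set and the right side to the optimal set $V$. Using (7), Theorem 1 and $\Delta\le kL^2$, we obtain
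$$\mathsf{Coll}\le\mathsf{Ind}+O(R^2/n^2+\varepsilon).\tag{9}$$

*The directional requester.* By (5) and (6),
$$\Lambda(U)=-\frac{\langle T,H^{-1}s_U\rangle}{nr}+O(\eta^2\|\delta_U\|+\rho\eta^2).$$
The error term is at most $\frac\lambda8\|\delta_U\|^2+O(\mathcal E)$ in absolute value. For a blind requester, the main term has expectation $O(\varepsilon)$ by Lemma 4. Then (8) shows that its expected utility is at least $\frac\lambda8\mathbb E\|\delta_U\|^2-O(\varepsilon)$. By (7) and Lemma 1,
$$R^2/n^2\lesssim\mathsf{Ind}+\varepsilon.\tag{10}$$

*The random requester.* Condition on the contents of the records, so that $U$ is uniform, and write $\mathbb E_U$ for the conditional expectation. The gradients at $\theta^0$ sum to zero. The variance formula for sampling without replacement gives
$$\mathbb E_Ub_U=0,\qquad\mathbb E_U\|b_U\|^2=\frac{k\,\hat\sigma^2}{r(n-1)},\qquad\hat\sigma^2=\frac1n\sum_i\|\nabla\ell(\theta^0,z_i)\|^2.$$
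Here $\hat\sigma^2\lesssim1$ and $\mathbb E\hat\sigma^2\ge\sigma_0^2/2-O(1/n)$.

Let $\zeta$ be the Frobenius distance between the retained and full empirical Hessians at $\theta^*$. The same formula gives $\mathbb E_U\zeta^2\lesssim\varepsilon$. If $H_D$ is the full empirical Hessian at $\theta^0$, then
$$\|H_D-\bar H\|\lesssim\|\delta_U\|+\zeta+\rho\eta,\qquad\delta_U=H_D^{-1}b_U+H_D^{-1}(H_D-\bar H)\delta_U.$$
By Cauchy–Schwarz, $\|\mathbb E_U\delta_U\|\lesssim\sqrt\varepsilon(\sqrt\varepsilon+\rho\eta)$. Since $\|\nabla g(\theta^0)\|\lesssim\eta$, it follows that $|\mathbb E\langle\nabla g(\theta^0),\delta_U\rangle|\lesssim\varepsilon/\sqrt n$. By strong convexity, the expected utility is at least
$$\frac{\lambda}{2L^2}\,\mathbb E\|b_U\|^2-O(\varepsilon/\sqrt n).$$
Thus $\varepsilon\lesssim\mathsf{Ind}$ once $n\ge n_0$. Together with (9) and (10), this proves the theorem. ∎

### B. Proof of Theorem 4

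Let $t=\sqrt{(29/6)\ln\nu}$ and $\beta=\nu+t\sqrt\nu$. With probability $1-3\nu/n$, a record is *light* and has feature $0\in\mathbb R^{1+n}$. Otherwise it is *heavy* and has feature $(v,\sqrt\beta\,w)$. The label $v$ is uniform on $\{-1,0,1\}$, and $w$ is independent and uniform on $\{\pm e_1,\dots,\pm e_n\}$. The mean is zero, and $\kappa\le n/k=\nu^{10}$.

Let $N_+,N_0,N_-$ count the heavy records by label. Let $N$ be their total, and set $Y=N_+-N_-$. Let $u_+,u_0,u_-$ be the corresponding counts among the deleted records. If the heavy records use distinct coordinates for $w$, then $\|T-s_U\|^2-\|T\|^2$ equals
$$F=(u_+-u_-)^2-2Y(u_+-u_-)-\beta(u_++u_0+u_-).$$
The remaining term of (1), namely $(1-r^2/n^2)\|T\|^2$, has expectation at most $2k\sigma^2=o(1)$.

Both $F$ and $\|T-s_U\|^2-\|T\|^2$ are $O(\nu N^2)$ in absolute value. Call an event *negligible* if its probability given $N$ is $O(N^2/\sqrt k)$. Such an event changes their expectations by $O(\nu\,\mathbb EN^4/\sqrt k)=O(1)$. A repeated coordinate is negligible, and so is the event $N>k/2$.

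*The collective.* It can delete only light records, or it can delete all records with label $+1$ and fill its budget with light ones. Hence
$$r^2\,\mathsf{Coll}\ge\mathbb E[\Gamma]_+-O(1),\qquad\Gamma=N_+(N_+-2Y-\beta)=N_+(2N_--N_+-\beta).\tag{11}$$

*Individuals.* Fix any scoring rule, and assume $N\le k/2$. We first replace the requester by a threshold rule, which deletes a heavy record exactly when it outranks the $k$th-ranked light record.

The two rules can disagree about a heavy record only if the number of light records above it lies in $[k-N,k-1]$. Given the heavy records, which determine $\theta^0$, this number is binomial with $n-N$ trials. By Stirling's formula, it takes each value in that range with probability $O(1/\sqrt k)$, whatever its success probability. A union bound shows that disagreement is negligible.

Let $\mathcal G$ be generated by the light records, the positions and vectors $w$ of the heavy records, and $Y$. It determines $\theta^0$ and the threshold. Given $\mathcal G$, the labels are uniform on $\{-1,0,1\}^N$ subject to having sum $Y$. Given the labels as well, the threshold rule treats the heavy records independently.

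Let $p_i$ be the $\mathcal G$-measurable probability that heavy record $i$ is deleted when its label is $+1$. Let $\bar p$ be the average of the $p_i$, taken to be zero if $N=0$. The labels are exchangeable, and $\sum_{i\ne j}p_ip_j\le N(N-1)\bar p$. Therefore
$$\mathbb E[u_+\mid\mathcal G]=\bar p\,\mathbb E[N_+\mid\mathcal G],\qquad\mathbb E[u_+(u_+-1)\mid\mathcal G]\le\bar p\,\mathbb E[N_+(N_+-1)\mid\mathcal G].$$
It follows that
$$\mathbb E[u_+^2-(\beta+2Y)u_+\mid\mathcal G]\le\bar p\,\mathbb E[\Gamma\mid\mathcal G]\le\big[\mathbb E[\Gamma\mid\mathcal G]\big]_+.$$
We also have $F\le\big(u_+^2-(\beta+2Y)u_+\big)+\big(u_-^2-(\beta-2Y)u_-\big)$, and the second term is handled symmetrically.

Given $\mathcal G$, two fixed heavy records are as likely to have labels $(1,-1)$ as $(0,0)$. So $\Xi=N_+N_--N_0(N_0-1)$ satisfies $\mathbb E[\Xi\mid\mathcal G]=0$. Subtracting $\Xi/6$ from $\Gamma$ and applying Jensen's inequality gives
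$$r^2\,\mathsf{Ind}\le2\,\mathbb E[\Gamma-\Xi/6]_++O(1).\tag{12}$$

*Comparing the two.* Each label count has mean $\nu$ and variance at most $\nu$. Up to errors of $L^1$ norm $O(\nu t)$, we therefore have
$$\Gamma=\nu(X-\beta),\qquad \Xi=\nu(N_++N_--2N_0),\qquad\Gamma-\Xi/6=\nu(X'-\beta),$$
where
$$X=2N_--N_+,\qquad X'=\tfrac16(11N_--7N_++2N_0).$$
Both $X$ and $X'$ are sums of $n$ bounded i.i.d. variables and have mean $\nu$. Their variances are $5\nu-\nu^2/n$ and $\frac{29}6\nu-\nu^2/n$, respectively.

We use the mean central limit theorem [22] in the following form. If each of several i.i.d. summands is within $K$ of its mean, then replacing their sum by a Gaussian with the same mean and variance changes the expectation of any 1-Lipschitz function by at most $K$. With $Z$ standard normal, this gives
$$\mathbb E[\Gamma]_+=\nu^{3/2}\,\mathbb E[\sqrt5Z-t]_++O(\nu t),$$
$$\mathbb E[\Gamma-\Xi/6]_+=\nu^{3/2}\,\mathbb E[\sqrt{29/6}\,Z-t]_++O(\nu t).$$
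For fixed $\alpha>0$ and large $t$, we have $\mathbb E[\alpha Z-t]_+=\Theta(t^{-2}e^{-t^2/(2\alpha^2)})$. With our choice of $t$, inequalities (11) and (12) become
$$r^2\,\mathsf{Coll}=\Omega(\nu^{61/60}/\ln\nu),\qquad r^2\,\mathsf{Ind}=O(\nu\sqrt{\ln\nu}).$$
Since $\mathsf{Ind}>0$ by (3), the ratio exceeds $\nu^{1/100}$ for all large $\nu$. ∎
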